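\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf When Cooperation Removes the Bias: Distributed Mean Estimation Under Causal Data Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a large network can learn a Gaussian mean exactly when the data stream of every agent is under attack. An adversary may replace up to $b+\eta t$ of the first $t$ samples of each agent by arbitrary values. If it can see future samples and $b\ge1$, it causes a bias that no number of agents removes. If it sees only the past and present, there are sharp thresholds. For $\eta=0$, the error can be made to vanish as the network grows if and only if each agent collects at least $(b+1)(b+2)/2$ samples. For $0<\eta\le1/4$, this is possible at some time if and only if $\eta(b+1)<1$. We give an explicit estimator and matching attacks, and show that for $b\ge1$ the convergence is necessarily logarithmic in the number of agents.
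\end{abstract}

\section{Introduction}
Agents that observe a common source can reduce their sampling error by pooling information. When the observations are corrupted, they also face a bias that does not decay with the amount of data. If a fraction $\eta$ of a pooled sample is corrupted, this bias is of order $\eta$ for a Gaussian mean \cite{huber,cgr} and of order $\sqrt\eta$ under a variance bound \cite{lm}.

Yao and Sundaram \cite{ys} introduced a model in which the data arrive online, and the adversary must respect a separate budget at every agent and at every time. In their bounds, cooperation reduces the sampling term and leaves the corruption term unchanged. Per-agent budgets also appear in the offline work \cite{ably}, which builds on the untrusted batches of \cite{qv}, and its error bound likewise has a floor that is independent of the number of agents. Consistent estimation is known to be possible when the \emph{values} of the outliers are restricted, as in mean-shift contamination \cite{kg,kklz}.

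Although the data in \cite{ys} arrive in real time, the adversary there may inspect all of them. Adversaries with and without such foresight have been compared in learning theory \cite{bek} and in coding theory \cite{cjl}. For a single sample on a finite domain, even an adversary that sees everything is, after subsampling, about as strong as one that sees nothing \cite{bv}. Couplings of product measures under a Hamming constraint, without causality, are studied in \cite{yu}.

In this paper, we ask whether cooperation can remove the bias altogether when the adversary, like the agents, acts in real time. We place no restriction on the corrupted values. To our knowledge, this question has not been considered before.

\subsubsection*{Contributions}
First, we give an estimator whose error tends to zero with the number of agents against every causal adversary, using a bounded number of samples per agent. Second, we construct causal attacks which show that its conditions are exact. With $b$ corruptions per agent, $(b+1)(b+2)/2$ samples are necessary and sufficient. With the running budget $b+\eta t$, the criterion is $\eta(b+1)<1$. Third, we show that foresight changes the answer: with it, one corruption per agent prevents consistency at any fixed time.

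\section{Problem Formulation}
\subsection{Data and Corruption Model}
The clean samples $x_{i,t}$, for agents $i\in\mathcal V=\{1,\dots,m\}$ and times $t\ge1$, are independent Gaussians with unknown mean $\mu$ and unit variance. Agent $i$ observes $\tilde x_{i,t}$. Let $N_{i,t}$ be the number of times $t'\le t$ with $\tilde x_{i,t'}\ne x_{i,t'}$. We require
\begin{equation}\label{eq:budget}
N_{i,t}\le\kappa(t):=b+\lfloor\eta t\rfloor\quad\text{for all } i,t,
\end{equation}
where the integer $b\ge0$ and the rate $\eta\in[0,1/4]$ are known.

The budget of \cite{ys} is the case $b=0$. It leaves the first sample of every agent clean, so the average of those samples is already consistent as $m\to\infty$. This shortcut disappears as soon as $\eta t$ is rounded up, which is why we allow a slack $b$. The case $\eta=0$ is a fixed budget of $b$ corruptions.

The adversary knows $\mu$ and the algorithm. It may randomize and may coordinate its actions across agents. A \emph{clairvoyant} adversary is subject only to \eqref{eq:budget}. A \emph{causal} adversary chooses the observations at time $t$ after seeing the clean samples of all agents up to and including time $t$. Formally, the clean and observed data are adapted to a filtration $(\mathcal F_t)$, and $(x_{i,t+1})_{i\in\mathcal V}$ is independent of $\mathcal F_t$.

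\subsection{Network Model}
The agents communicate reliably over a connected graph. We do not limit the number of rounds, so they can compute any function of their joint observations. Our algorithm uses only counts of the agents that satisfy given threshold conditions.

The mean is \emph{learnable at time $T$} if there are estimators, based on the first $T$ observations of each agent, whose error tends to zero in probability as $m\to\infty$, uniformly over $\mu$ and the adversary.

The adversary \emph{hides a shift $\Delta$} up to time $T\le\infty$ if it has single-agent strategies for $\mu=\Delta/2$ and $\mu=-\Delta/2$ that give the first $T$ observations the same law. Suppose these are applied independently at all agents. Then, for every $m$, every estimator errs by at least $\Delta/2$ with probability at least $1/2$ under one of the two means.

\section{Estimation Against a Causal Adversary}
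In this section, we build a test that locates $\mu$ relative to a given point, and then turn it into an estimator. We assume $\eta(b+1)<1$ and use $T=T^*$ samples per agent, where
\begin{equation}\label{eq:Tstar}
T^*=\begin{cases}(b+1)(b+2)/2,&\eta=0,\\[2pt]
(4b+1)\big(1+\big\lfloor \frac{b}{1-\eta(b+1)}\big\rfloor\big),&\eta>0.\end{cases}
\end{equation}

\subsection{A Test That Exhausts the Budget}
Fix $\theta\in\mathbb R$ and $\Delta\in(0,1]$. For a sign $r\in\{+,-\}$, \emph{hypothesis $r$} states that $r(\mu-\theta)\ge\Delta/2$. The test tracks a set $S$ of agents and two kinds of claims about it:
\begin{itemize}
\item for each sign $r$, if hypothesis $r$ holds, then nearly all agents of $S$ have been corrupted at least $j_r$ times;
\item for one chosen sign $s$, if hypothesis $s$ holds, then at least a fraction $w$ of $S$ has been corrupted at least $c$ times. We call these agents \emph{marked}.
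\end{itemize}

At the next time step, let $S'$ consist of the agents of $S$ that report a value far out in direction $s$. If $S'$ is not too small, then under hypothesis $-s$ nearly all these reports are forged, so $j_{-s}$ increases. Under hypothesis $s$, some marked agents really do receive such a value, because they were marked before it was drawn. There are then three possibilities:
\begin{itemize}
\item \emph{Deletion:} the adversary suppresses many of these values, and $c$ increases.
\item \emph{Pass:} it lets them through, and the marked agents form a noticeable part of $S'$.
\item \emph{Insertion:} it drowns them in forged values, and $j_s$ increases too.
\end{itemize}
The agents cannot tell which case occurred, so they follow all three until a claim contradicts \eqref{eq:budget}.

Each threshold must be so extreme that the exceptions to these claims remain negligible in all later steps. Let $\bar\Phi$ be the standard Gaussian tail function. For $w\in(0,1/2]$, set $\epsilon_0(w)=1/2$. With $n\ge1$ steps remaining, define
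\begin{equation}\label{eq:param}
\begin{aligned}
v&=w\,\epsilon_{n-1}(1/2)/8,\\
\xi&=\min\{\epsilon_{n-1}(1/2),\ \epsilon_{n-1}(v)\},\\
u&=\Delta^{-1}\log\frac{16}{\xi w},\qquad q=\bar\Phi(u-\Delta/2),\\
\epsilon_n(w)&=\min\{\xi wq/16,\ \epsilon_{n-1}(wq/4)\}.
\end{aligned}
\end{equation}
Algorithm \ref{alg} gives the pseudo-code.

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$j_{-s}>\kappa(t)$}{\Return $s$}
\lIf{$c>\kappa(t)$}{\Return $-s$}
Compute $v,u,q$ from \eqref{eq:param} with $n=T-t$\;
$S'=\{i\in S: s(\tilde x_{i,t+1}-\theta)>u\}$\;
Make the following separate calls at time $t+1$, changing only the listed arguments\;
\emph{Deletion:} $c\leftarrow c+1$, $w\leftarrow wq/4$\;
\If{$|S'|\ge wq|S|/4$}{
\emph{Pass:} $S\leftarrow S'$, $j_{-s}\leftarrow j_{-s}+1$, $w\leftarrow v$\;
\emph{Insertion:} $S\leftarrow S'$; increase both $j_+$ and $j_-$ by one; then let $s$ maximize $j_s$, and set $c\leftarrow j_s$, $w\leftarrow1/2$\;}
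\Return the current $s$ if some call returned it, and $-s$ otherwise\;
\caption{$\mathrm{Test}_\theta(t,S,j_+,j_-,s,c,w)$}
\label{alg}
\end{algorithm}

The root call is $\mathrm{Test}_\theta(0,\mathcal V,0,0,+,0,1/2)$, and the estimate is
\[
\hat\mu=\inf\{\theta\in\tfrac\Delta2\mathbb Z:\text{ the root call returns }-\}.
\]

\subsection{Termination and Error Bound}
A call is \emph{live} if $\max\{c,j_{-s}\}\le\kappa(t)$, that is, if it does not return immediately. Both thresholds of this paper come from the following count.

\begin{lemma}\label{lem:stop}
Every live call has $t<T^*$.
\end{lemma}
\begin{proof}
Consider the path from the root to a live call at time $t$. All calls on it are live. Cut the path after each insertion, obtaining $I$ complete phases and a last, possibly empty, phase. At the start of each phase, $c=j_s\ge j_{-s}$. Each deletion or pass increases $c+j_{-s}$ by one.

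Let $\eta=0$. Phase $i=0,1,\dots$ starts with $c\ge i$, so it has at most $b-i$ deletions, and $I\le b$. Suppose the complete phases contain $k$ passes in total. The last phase starts with $c+j_{-s}=2I+k$, so it has at most $2b-2I-k$ steps. Hence
\[
t\le\sum_{i=0}^{I-1}(b-i+1)+2(b-I)\le\sum_{i=0}^{b-1}(b-i+1)=T^*-1.
\]

Let $\eta>0$. For a phase starting at time $t'$, put $\sigma=b+\eta t'-(j_++j_-)/2$. Then $\sigma\ge0$, and initially $\sigma=b$. Suppose a phase starts with $\sigma\le b$ and has $d$ deletions and $k$ passes. The call reached after these steps is live, so
\[
d\le b+\eta(d+k),\qquad d+k\le2b+2\eta(d+k).
\]
The second inequality gives $d+k\le4b$. The first gives $d\le b+k$, since
\[
(1-\eta)(b+k+1)-\eta k>b+(1-2\eta)k\ge b.
\]
If the phase is complete, it therefore changes $\sigma$ by
\begin{align*}
\eta(d+k+1)-\tfrac k2-1&\le\eta(b+1)-1+(2\eta-\tfrac12)k\\
&\le\eta(b+1)-1<0 .
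\end{align*}
By induction, $\sigma\le b$ in every phase and $I\le b/(1-\eta(b+1))$. Thus $t\le I(4b+1)+4b<T^*$.
\end{proof}

We can now state the guarantee for the estimator. Its proof is in the Appendix.

\begin{theorem}\label{thm:upper}
Let $\eta(b+1)<1$. There are $C,\gamma,m_0>0$, depending only on $T^*$, with the following property. For $m\ge m_0$, run Algorithm \ref{alg} with $\Delta=C(\log m)^{-\gamma}$. Then, for every $\mu$ and every causal adversary, with probability at least $1-e^{-\sqrt m}$,
\begin{equation}
|\hat\mu-\mu|\le C(\log m)^{-\gamma}.
\end{equation}
\end{theorem}

For example, three samples per agent suffice when one of them may be corrupted, although a third of all the data may then be forged. For the rates $\eta<1/16$ considered in \cite{ys}, any slack $b\le15$ is tolerated.

\section{Attacks That Hide a Shift}
We now show that the conditions of Theorem \ref{thm:upper} cannot be relaxed. Let $0<\Delta\le1$, and let $p_\pm$ be the Gaussian densities with means $\pm\Delta/2$. Put
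\[
g=\min\{p_+,p_-\},\qquad z=\textstyle\int g\ge1-\Delta/2,\qquad f=g/z.
\]
Then $g(y)\le p_\pm(y)\le g(y)e^{\Delta|y|}$. A superscript $\ell$ on a density denotes its $\ell$-fold product.

We use the standard maximal coupling. To \emph{convert} a sample $x\sim p_r$, keep it with probability $g(x)/p_r(x)$, and otherwise replace it by a draw from $f$. The output has density $f$. It is independent of the event that $x$ was kept, which has probability $z$.

For $0<\lambda\le1$, let $h(y)=f(y)e^{\lambda|y|}/Z$ be a probability density. Since $f$ is at most twice the standard Gaussian density,
\begin{equation}\label{eq:Z}
Z-1=\int f(y)(e^{\lambda|y|}-1)\,dy\le4\sqrt e\,\lambda\le7\lambda .
\end{equation}
The \emph{covering strategy} on $\ell$ samples picks a uniform position in advance, replaces that sample by a draw from $h$, and converts the others. It is causal, and under both means its output density is
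\[
H(y)=\frac1\ell\sum_{i=1}^\ell h(y_i)\prod_{l\ne i}f(y_l).
\]
The number of replacements is $1+\mathrm{Bin}(\ell-1,1-z)$, independently of the output. By the arithmetic--geometric mean inequality and \eqref{eq:Z},
\begin{equation}\label{eq:cover}
\prod_{l=1}^\ell g(y_l)e^{\lambda|y_l|/\ell}\le(1+7\lambda)H(y).
\end{equation}
In this sense, one forged value can account for a whole block of extreme observations.

\subsection{Causal Adversaries}
\begin{theorem}\label{thm:lower}
A causal adversary can hide the following shifts.
\begin{enumerate}
\item If $T<(b+1)(b+2)/2$, the shift $1/(16T)$ up to time $T$.
\item If $\eta(b+1)\ge1$, the shift $1/(16\lceil1/\eta\rceil^3)$ for all time.
\item If $\eta b\ge5$, a shift of at least $\eta/13$ for all time.
\end{enumerate}
\end{theorem}
\begin{proof}
Split $T$ time steps into phases of lengths $\ell_0,\ell_1,\dots$, to be chosen below, and let $\Delta=1/(16T)$. The adversary privately labels the stream \emph{active} or \emph{inactive}, and never touches an inactive stream again. We maintain three properties at the end of each phase, at time $t$:
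\begin{itemize}
\item the observations have the same law under both means;
\item the conditional probability $\rho$ of being active, given the observations, is the same under both means;
\item $\rho\ge1-8t\Delta\ge1/2$.
\end{itemize}

In phase $0$, convert every sample, and call the stream active if all samples were kept. Then $\rho=z^{\ell_0}\ge1-\ell_0\Delta/2$.

In a later phase of length $\ell$, let $\lambda=\ell\Delta$ and $M=\max\{p_+^\ell,p_-^\ell\}$. The number $d=\int M-1$ is the total variation distance between $p_+^\ell$ and $p_-^\ell$, so $d\le\lambda/2$. Under the mean $r\Delta/2$, treat an active stream as follows. With probability $(1-\rho)d/\rho$, overwrite the whole phase by a draw from $(M-p_r^\ell)/d$, made in advance. Otherwise, use the covering strategy. Given the earlier observations, the output density is
\[
R=(1-\rho)M+\big(\rho-(1-\rho)d\big)H,
\]
which does not depend on $r$. By \eqref{eq:cover}, $R\le(1+7\lambda)H$.

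The stream stays active if it used the covering strategy with exactly one replacement. Given the output, this has probability
\begin{align*}
\frac{(\rho-(1-\rho)d)z^{\ell-1}H}{R}&\ge\frac{(\rho-\lambda/2)(1-\lambda/2)}{1+7\lambda}\\
&\ge\rho-8\lambda .
\end{align*}
So the three properties are preserved. A stream that is active at the start of phase $j\ge1$ has been corrupted at most $j-1$ times. It remains to choose the lengths so that \eqref{eq:budget} holds.

For part 1, take $\ell_0=b$ and $\ell_j=b-j+1$ for $1\le j\le b$, cutting the schedule off at time $T$. No stream is corrupted more than $b$ times, and the lengths sum to $(b+1)(b+2)/2-1$.

For part 2, we may decrease $b$ to $\lceil1/\eta\rceil-1$. Take $\ell_0=b+1$ and $\ell_j=b+2$ for $j\ge1$. By time $t=j(b+2)+i$, where $0\le i\le b+1$, there are at most $j+i$ corruptions. This respects \eqref{eq:budget}, because $\eta t\ge j$ always, and $\eta t\ge j+1$ when $i=b+1$. Stop after phase $j=b(b+1)$, at time $T=(b+1)^3$. At most $(b+1)^2\le\eta T$ corruptions have been made. The adversary can therefore repeat the construction independently on each subsequent block of length $T$.

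Part 3 is proved in the Appendix.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the exact thresholds.

\begin{corollary}
Consider causal adversaries. If $\eta=0$, the mean is learnable at time $T$ if and only if
\begin{equation}
T\ge(b+1)(b+2)/2 .
\end{equation}
If $0<\eta\le1/4$, the mean is learnable at some time if and only if
\begin{equation}
\eta(b+1)<1 .
\end{equation}
\end{corollary}

Thus a causal adversary needs about $\sqrt{2T}$ corruptions per agent to hide any positive shift for $T$ steps, however small the shift. When $\eta b\ge5$, cooperation improves the limiting error by at most a constant factor, since the running median of a single agent already has limiting error at most $\bar\Phi^{-1}(1/2-\eta)\le3\eta$.

\subsection{The Role of Foresight and of the Tails}
The next two results show which assumptions make consistency possible. Their proofs are in the Appendix.

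\begin{theorem}\label{thm:clair}
Let $b\ge1$. A clairvoyant adversary can hide the shift $1/(28T^3)$ up to any finite time $T$. If $\eta>0$, it can hide the shift $1/(28\lceil1/\eta\rceil^3)$ for all time. Hence, against clairvoyant adversaries, the mean is learnable if and only if $b=0$.
\end{theorem}

\begin{lemma}\label{lem:bounded}
Let $p$ and $p'$ be densities with a common support, on which $|p/p'-1|\le1/(2T)$. With at most one corruption, a causal adversary can turn $T$ independent samples from $p$ into $T$ independent samples from $p'$.
\end{lemma}

Lemma \ref{lem:bounded} applies to small shifts of the Laplace density. So for $b\ge1$, Theorem \ref{thm:upper} cannot extend to all distributions with finite variance. The lemma also limits the rate for Gaussian data.

\begin{corollary}\label{cor:rate}
Let $b\ge1$ and $a=\frac12+\sqrt{2\log(16mT)}$. For every estimator at time $T$, there are a mean and a causal adversary for which the error is at least $1/(8Ta)$ with probability at least $3/8$.
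\end{corollary}
\begin{proof}
Let $\Delta=1/(4Ta)$ and condition $p_\pm$ on $[-a,a]$. The ratio of the conditioned densities is $e^{\pm\Delta y}$, so Lemma \ref{lem:bounded} applies to them. Use its strategy under one mean, stopping if a clean sample leaves $[-a,a]$, and make no corruption under the other. Under each mean, some one of the $mT$ samples leaves $[-a,a]$ with probability at most $1/8$. The two laws of the observations are thus within total variation distance $1/4$, and the means differ by $\Delta$.
\end{proof}

For $b\ge1$, the best error at time $T^*$ therefore lies between two negative powers of $\log m$. We do not determine the exponent. The value of $\gamma$ given by our proof is extremely small, so Theorem \ref{thm:upper} describes what is possible in principle and is not a practical method.

\section{Conclusions and Future Works}
We determined when a network can learn a Gaussian mean exactly under per-agent corruption budgets. Against a clairvoyant adversary, any slack makes this impossible. Against a causal one, the boundary is $T=(b+1)(b+2)/2$ for fixed budgets and $\eta(b+1)=1$ for running budgets. It remains open to find the optimal exponent of $\log m$, the shortest sufficient time when $\eta>0$, and the largest shift that can be hidden when $1/\eta-1\le b<5/\eta$.

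\appendix

\begin{lemma}[\cite{massart}]\label{lem:dkw}
Let $y_1,\dots,y_k$ be independent with a continuous law $P$ on $\mathbb R$, and let $D>0$. With probability at least $1-2e^{-2D^2/k}$, every half-line $E$ satisfies $\big||\{i:y_i\in E\}|-kP(E)\big|\le D$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}
Write $T=T^*$ and $D=m^{3/4}$, and let $P$ be the law of a clean sample.

\emph{Step 1: a good event.} For $0\le t<T$, consider the sets $A=\{i\in S:N_{i,t}\ge c\}$, where $0\le c\le T$ and $S$ is specified by at most one half-line condition on each of $\tilde x_{i,1},\dots,\tilde x_{i,t}$. This family is determined by $\mathcal F_t$ and has at most $(T+1)(2m+2)^T$ members. By causality, we may apply Lemma \ref{lem:dkw} conditionally on $\mathcal F_t$. It follows that
\begin{equation}\label{eq:good}
\big||\{i\in A:x_{i,t+1}\in E\}|-|A|P(E)\big|\le D
\end{equation}
for all such $t$ and $A$ and all half-lines $E$, except with probability
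\[
2T(T+1)(2m+2)^Te^{-2\sqrt m}.
\]
This is at most $e^{-\sqrt m}$ for large $m$. We work on the event \eqref{eq:good}, which does not depend on $\theta$.

\emph{Step 2: valid calls answer correctly.} Suppose hypothesis $r$ holds. For a call at time $t$, write $n=T-t$ and $\epsilon=\epsilon_n(w)\le1/2$. The call is \emph{valid} if
\begin{itemize}
\item[(a)] $D\le\epsilon|S|$;
\item[(b)] at most $\epsilon|S|$ agents of $S$ have $N_{i,t}<j_r$;
\item[(c)] when $s=r$, at least $w|S|$ agents of $S$ have $N_{i,t}\ge c$.
\end{itemize}
For a call created by an insertion, (c) follows from (b). We show by backward induction on $t$ that every valid call returns $r$.

In a valid call, $S$ is nonempty by (a). Hence (b) gives $j_r\le\kappa(t)$, and (c) gives $c\le\kappa(t)$ when $s=r$. So if either of the first two lines of Algorithm \ref{alg} applies, it returns $r$. By Lemma \ref{lem:stop}, this covers $t=T$.

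Now consider a live valid call, and let $E=\{x:s(x-\theta)>u\}$. The deletion call inherits (a) and (b), since $\epsilon\le\epsilon_{n-1}(wq/4)$. If the other two calls are made, then
\begin{equation}\label{eq:shrink}
D\le\epsilon|S|\le\xi wq|S|/16\le\xi|S'|/4 ,
\end{equation}
so both satisfy (a).

\emph{Case $r=-s$.} The deletion call is valid. Comparing Gaussian densities gives
\[
P(E)\le\bar\Phi(u+\Delta/2)\le e^{-\Delta u}q=\xi wq/16 .
\]
Suppose the other two calls are made. An agent of $S'$ with $N_{i,t+1}\le j_r$ either has $N_{i,t}<j_r$, or is uncorrupted at time $t+1$ and so has $x_{i,t+1}\in E$. By \eqref{eq:good} and \eqref{eq:shrink}, the number of such agents is at most
\begin{equation}\label{eq:exc}
\epsilon|S|+P(E)|S|+D ,
\end{equation}
which is at most $\xi|S'|$. Hence these two calls are valid as well. Every call made returns $r$, and so does the present one.

\emph{Case $r=s$.} It suffices to find one valid call. Let $q_0=P(E)\ge q$. By (a), (c) and \eqref{eq:good}, at least $wq_0|S|/2$ agents of $S$ have $N_{i,t}\ge c$ and $x_{i,t+1}\in E$. If at least half of them are corrupted at time $t+1$, the deletion call is valid.

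Otherwise, at least $wq_0|S|/4$ of them belong to $S'$, so the other two calls are made. Write $\epsilon'=\epsilon_{n-1}(1/2)$.

If $|S'|\le2q_0|S|/\epsilon'$, these agents form at least a fraction $w\epsilon'/8=v$ of $S'$. The pass call then satisfies (c). It satisfies (b) by \eqref{eq:shrink}, because $j_r$ is unchanged.

If $|S'|>2q_0|S|/\epsilon'$, we use \eqref{eq:exc} again. The number of agents of $S'$ with $N_{i,t+1}\le j_r$ is at most
\[
(q_0+2\epsilon)|S|\le2q_0|S|<\epsilon'|S'| .
\]
The insertion call is then valid. This completes the induction.

\emph{Step 3: the choice of $\Delta$.} In \eqref{eq:param}, we have $\log(1/q)\le\log(1/\bar\Phi(u))\le u^2+C_0$ for an absolute constant $C_0$. By induction on $n$, $\log(1/\epsilon_n(w))$ is bounded by a polynomial in $1/\Delta$ and $\log(1/w)$ whose coefficients are nonnegative and depend only on $n$. Thus
\[
\epsilon_T(1/2)\ge\exp(-C_1\Delta^{-1/\gamma})\quad\text{for }0<\Delta\le1,
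\]
where $C_1,\gamma>0$ depend only on $T$.

Take $\Delta=(4C_1/\log m)^\gamma$, which is at most $1$ for large $m$. Then $\epsilon_T(1/2)\ge m^{-1/4}$, so the root call is valid whenever one of the hypotheses holds. It returns $+$ for all $\theta\le\mu-\Delta/2$ and $-$ for all $\theta\ge\mu+\Delta/2$. Therefore $|\hat\mu-\mu|\le\Delta$.

\subsection{Proof of Theorem \ref{thm:lower}, Part 3}
Let $\ell=\lceil4/\eta\rceil$, so that $b\ge\ell+1$. Set $\lambda=1$ and $\Delta=1/(3\ell)\ge\eta/13$. In each block of $\ell$ samples, under the mean $r\Delta/2$, the adversary uses one of three modes:
\begin{itemize}
\item it does nothing;
\item it changes each sample from $p_r$ to $p_{-r}$ by maximal coupling;
\item it uses the covering strategy.
\end{itemize}
We arrange that each mode has probability $1/3$ given the earlier observations. The blocks are then independent, with density $R=(p_+^\ell+p_-^\ell+H)/3$ under both means.

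Let $K$ be the number of replacements in a block. In each mode, the output density weighted by $e^K$ is at most $8H\le24R$. For the first two modes, the weighted density is at most
\[
\prod_l g(y_l)\big(1+e(e^{\Delta|y_l|}-1)\big)\le\prod_l g(y_l)e^{3\Delta|y_l|},
\]
and \eqref{eq:cover} applies. For the third, it equals $e(z+e(1-z))^{\ell-1}H\le e^{4/3}H$.

Let $U_j$ be the number of replacements in the first $j$ blocks. The bound above holds however the mode depends on the hidden past. Bayes' rule and induction therefore give
\[
\mathbb E[e^{U_j}\mid\text{observations in the first $j$ blocks}]\le24^j\le e^{4j}.
\]
So the event $U_j\ge4j+2$ has conditional probability at most $e^{-2}<1/3$. On this event, the adversary does nothing in the next block. Off it, the adversary randomizes so that each mode has overall conditional probability $1/3$, which continues the induction.

Finally, a stream that is corrupted during block $j+1$ has at most $4j+1+\ell\le b+\eta j\ell$ corruptions by the end of that block. Hence \eqref{eq:budget} holds.

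\subsection{Proof of Theorem \ref{thm:clair}}
It suffices to hide $\Delta=1/(28\ell^3)$ on a block of $\ell$ samples with one corruption. We then take $\ell=T$, or repeat independent blocks of length $\ell=\lceil1/\eta\rceil$.

Suppose that each of the functions $D_1,\dots,D_\ell$ on $\mathbb R^\ell$ integrates to zero in its own coordinate, and that their negative parts satisfy $\sum_i(D_i)_-\le p_r^\ell$. Then one corruption produces the density $p_r^\ell+\sum_iD_i$. Indeed, on seeing $x$, select coordinate $i$ with probability $(D_i)_-(x)/p_r^\ell(x)$, and select none with the remaining probability. Redraw the selected coordinate with density proportional to $(D_i)_+$, keeping the others fixed.

To construct such functions, let $\lambda=\ell\Delta$, $M=\max\{p_+^\ell,p_-^\ell\}$ and $d=\int M-1$. Define
\[
(\Pi_iG)(y)=f(y_i)\int G(y)\,dy_i .
\]
Let $A_i$ be the restriction of $M-p_r^\ell$ to the set where $|y_i|$ is the largest of $|y_1|,\dots,|y_\ell|$. Then
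\[
0\le A_i\le f^\ell(y)\,(e^{\lambda|y_i|}-1),
\]
so $0\le\Pi_iA_i\le7\lambda f^\ell$ by \eqref{eq:Z}. Put $B=\sum_i\Pi_iA_i$. We have $\int B=d$ and $0\le B\le7\ell\lambda f^\ell$, and each $\Pi_i$ preserves these bounds. Now set
\[
D_i=(\mathrm{Id}-\Pi_i)\big(A_i+\Pi_{i-1}\cdots\Pi_1B\big).
\]
Each $D_i$ integrates to zero in $y_i$. The sum telescopes, giving
\[
p_r^\ell+\sum_iD_i=M-B+(B-df^\ell)=M-df^\ell ,
\]
which does not depend on $r$. Lastly,
\[
\sum_i(D_i)_-\le14\ell^2\lambda f^\ell=\tfrac12f^\ell\le z^\ell f^\ell\le p_r^\ell .
\]

\subsection{Proof of Lemma \ref{lem:bounded}}
Let $\rho$ be the conditional probability, given the first $t<T$ observations, that the corruption is still unused. Assume inductively that $\rho\ge1-t/(2T)$. Since $\rho\ge1/2$ and $p\le2p'$, the function $(p'-(1-\rho)p)/\rho$ is a probability density.

If the corruption is unused, change the next sample to this density by maximal coupling. Otherwise, leave it alone. The next observation then has conditional density $p'$. Given its value, the corruption is still unused with probability
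\[
\frac{\min\{\rho p,\ p'-(1-\rho)p\}}{p'}\ge\rho-\frac1{2T},
\]
which completes the induction.

\end{document}
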